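# Tight bounds for decentralized scheduling in large asymmetric bipartite queueing systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of decentralization in bipartite queueing systems, where $N$ agents bid for $K$ servers and each agent sees only whether its own request was served. With traffic slackness $\varepsilon$, a central scheduler keeps the weighted time-average queue length at $O(K/\varepsilon)$ for every horizon. Freund, Lykouris, and Weng obtained $\tilde O(K^3/\varepsilon^3)$ decentrally and asked whether a gap is necessary. We show that it is. Every decentralized algorithm incurs $\Omega(K^2/\log K)$ on some half-loaded system, even if agents know their own service rates, have identifiers and shared randomness, and bid with unlimited precision. We also give a fully decentralized algorithm that achieves $\tilde O(K^2+K/\varepsilon)$ when $N=O(K)$, agents know their own service rates, and nonzero rates are bounded below. In that setting, this determines the best possible guarantee up to logarithmic factors, jointly in $K$ and $\varepsilon$.

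## 1 Introduction

Bipartite queueing systems model users who share wireless channels and customers who share workers on a platform. Each of $N$ agents keeps a queue of jobs and may request one of $K$ servers in each time slot. A server selects one request, which succeeds with a probability that depends on both the agent and the server. A central scheduler running MaxWeight [TE92] keeps the weighted average queue length at $O(K/\varepsilon)$, where $\varepsilon$ measures spare capacity.

Recent work asks what agents can do without a scheduler [GT23, SBP21]. Freund, Lykouris, and Weng [FLW22] gave the first efficient algorithm for asymmetric systems. Their servers select the highest bid, and their agents run a decentralized auction. When each agent knows its own service rates, they prove a bound of $\tilde O(K^3/\varepsilon^3)$ for every horizon. Their first open problem is to improve this bound or to separate decentralized from centralized algorithms.

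A separation must overcome the fact that agents can communicate. They can signal by outbidding one another, and a real-valued bid can encode everything an agent knows. In this work, we prove a separation against all such strategies and determine its size.

### 1.1 Our contributions

**A quadratic lower bound.** Every decentralized algorithm has worst-case queue length $\Omega(K^2/\log K)$, already at $\varepsilon=1$ (Section 3). On the same systems, a central scheduler keeps all queues empty. Agents are told their own service rates, so the bound also applies to algorithms that must learn them.

**Dynamic systems.** With fixed agents and rates, our bound concerns a horizon of order $K/\log K$. It limits guarantees that hold for every horizon, which is the criterion of [FLW22]. In their model of arriving and departing queues, the same bound holds in the long run. If service rates change over time, every decentralized algorithm can be unstable at half load (Section 4).

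**A matching algorithm.** We give a fully decentralized algorithm with guarantee $\tilde O(K^2+K/\varepsilon)$ for $N=O(K)$ (Section 5). Thus, for $K\le N=O(K)$ and a fixed lower bound $\delta\le 1/2$ on nonzero service rates, the picture with known service rates is as follows.

| | Worst case over systems and horizons |
|---|---|
| Centralized optimum | $\Theta(K/\varepsilon)$ |
| Decentralized guarantee of [FLW22] | $\tilde O(K^3/\varepsilon^3)$ |
| Decentralized optimum (this work) | $\tilde\Theta(K^2+K/\varepsilon)$ |

The ratio of the two optima is $\tilde\Theta(1+\varepsilon K)$. It is nearly linear in $K$ at moderate load and polylogarithmic once $\varepsilon\le 1/K$. For fixed $\varepsilon$, the exponent $2$ is tight for every $N\ge K$ (Section 6).

### 1.2 Related work

**Lower bounds in queueing.** The hardness result of [STT11] concerns general interference graphs and rests on a computational assumption. The $\Omega(K/\varepsilon)$ bound of [FLW23] concerns a single queue with unknown service rates. Neither isolates decentralization. Our upper bound borrows from [FLW23] the idea of using the first moment of lost service for short horizons and its second moment for long ones.

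**Communication complexity of matching.** Our hard graphs are a variant of those in [DNO14, HRVZ15]. The closest result is [HRVZ15], which uses two-party disjointness to prove a quadratic bound on the bits needed for approximate matching by message passing. We follow that reduction strategy. Their theorem does not apply directly, because servers here compare real numbers for free. We handle this with randomized comparison, a device familiar from proof complexity [IPU94, Kra98].

**Multi-player multi-armed bandits.** Signaling through deliberate collisions appears in [BP19], and collecting all rates at a leader appears in [MBKP20]. A leader needs about $K^2$ slots to hear the rate matrix, during which $K^3$ jobs can accumulate. Our algorithm avoids this bottleneck.

## 2 Preliminaries

**Queueing system.** We use the model of [FLW22]. In slot $t$, agent $i$ receives a job with probability $\lambda_i$, indicated by $A_i(t)$. It may request any one server with a real bid, even if its queue is empty or its service rate there is zero. Each server selects its highest bidder, with ties broken by a fixed order. If server $j$ selects agent $i$, the request succeeds with probability $\mu_{ij}$. The agent's only feedback is the success indicator $S_i(t)$. Queues start empty and satisfy
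$$Q_i(t+1)=\big(Q_i(t)+A_i(t)-S_i(t)\big)^+ .$$
Agents share a clock and the numbering of the servers. Every nonzero service rate is at least $\delta$.

**Objective and slackness.** The objective is
$$\mathrm{Obj}(T)=\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^N\lambda_iQ_i(t).$$
Let $\Phi$ be the set of nonnegative matrices whose row and column sums are at most one. A vector $a\ge0$ is *feasible* if some $\phi\in\Phi$ satisfies $a_i\le\sum_j\mu_{ij}\phi_{ij}$ for all $i$. The system has *slackness* $\varepsilon\in(0,1]$ if $(1+\varepsilon)\lambda$ is feasible. In particular, $\sum_i\lambda_i\le K$. We write $\log$ for $\log_2$, and tildes hide powers of $\log(2NK/(\varepsilon\delta))$.

**Two classes of algorithms.** In a *decentralized* algorithm, an agent's request and bid are arbitrary functions of its index, its own service rates, its past feedback, and a shared random variable $\omega$. This variable is independent of the service rates and service coins, and may include all arrivals to all agents. Our lower bounds hold for this class.

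In a *fully decentralized* algorithm, all agents run the same code with private coins and no identifiers. Each knows $N,K,\varepsilon,\delta$ and its own service rates, and observes its own arrivals and feedback. Arrival rates are unknown. Our upper bounds belong to this class.

**The centralized benchmark.** Under MaxWeight, the one-slot drift of $\sum_iQ_i^2$ is at most $2K-2\varepsilon\sum_i\lambda_iQ_i$, so $\mathrm{Obj}(T)\le K/\varepsilon$. Conversely, take $K$ agents with all $\mu_{ij}=1/2$ and $\lambda_i=1/(2+2\varepsilon)$. Under any algorithm, each queue dominates a birth–death chain with stationary mean $1/(2\varepsilon)$. Hence
$$\sup_T\mathrm{Obj}(T)\ge K/(8\varepsilon).\tag{1}$$

## 3 A quadratic lower bound with known service rates

### 3.1 Crux of the construction: Hiding a private server

Fix $M=\lfloor K/2\rfloor\le N$, an integer $1\le k\le K/8$, and $\mu_0\in[0,1/8]$. The distribution $\mathcal D_k$ draws a system as follows.

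1. Choose a uniformly random set $D$ of $2k$ *congested* servers.
2. Choose distinct *private* servers $v_1,\dots,v_M$ uniformly outside $D$.
3. Independently for each $i\le M$, let $\Gamma_i$ consist of $v_i$ and a uniformly random $(k-1)$-subset of $D$.
4. For $i\le M$, set $\lambda_i=1/2$. Set $\mu_{ij}=1$ for $j\in\Gamma_i$ and $\mu_{ij}=\mu_0$ otherwise.

Any further agents have no arrivals and have rate one at every server. They are free to help.

Every such system has slackness one, and assigning each $i\le M$ to $v_i$ keeps all queues empty. To agent $i$, however, all servers in $\Gamma_i$ look alike.

### 3.2 Main result and proof

**Theorem 1.** *For all sufficiently large $K$, there is a horizon $T_0=\Theta(K/\log K)$ with the following property. For every $N\ge\lfloor K/2\rfloor$, every $\mu_0\in[0,1/8]$, and every decentralized algorithm, some system with slackness one and service rates in $\{\mu_0,1\}$ satisfies*
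$$\mathrm{Obj}(T_0)=\Omega(K^2/\log K).$$

The key lemma (proof in Section 3.3) says that an agent is unlikely even to try its private server early on.

**Lemma 1.** *There is an absolute constant $C\ge1$ such that, under $\mathcal D_k$ and any decentralized algorithm, each agent $i\le M$ requests $v_i$ during the first $t$ slots with probability at most $Ct\log K/k$.*

*Proof of Theorem 1.* A success of agent $i\le M$ occurs at a server in $D$, at a server outside $\Gamma_i$, or at $v_i$. By Lemma 1, the expected total number of successes of these agents in the first $t$ slots is at most
$$t\Big(2k+\mu_0M+\frac{CMt\log K}{k}\Big).\tag{2}$$
Take $k=\lfloor M/16\rfloor$ and $T_0=\lfloor k/(8C\log K)\rfloor$. For $t\le T_0$, each term in the parentheses is at most $M/8$. The expected number of arrivals is $Mt/2$, so $\mathbb E\sum_iQ_i(t+1)\ge Mt/8$. Averaged over $\mathcal D_k$,
$$\mathrm{Obj}(T_0)\ge\frac1{T_0}\sum_{t=0}^{T_0-1}\frac{Mt}{16}=\frac{M(T_0-1)}{32}.$$
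Some system in the support attains at least this average. ∎

### 3.3 Bounding the probability of finding the private server (Lemma 1)

We use two facts about public-coin protocols between two parties, Alice and Bob.

**Fact 1** [KS92, Raz92]. *Suppose Alice and Bob hold $x,y\in\{0,1\}^k$, with $x_s=y_s=1$ for at most one $s$. Deciding whether such an $s$ exists, with error at most $1/3$, requires $\Omega(k)$ bits.*

**Fact 2** [Nis93]. *Two $m$-bit integers, one held by each party, can be compared with error at most $\eta$ using $O(\log(m/\eta))$ bits.*

*Proof of Lemma 1.* Let $\beta$ be the probability in question. We may assume $\beta>0$ and $t\le K$. We build a protocol for the problem of Fact 1 in which Alice simulates agent $i$ and Bob simulates everyone else.

**Embedding the inputs.** The parties publicly draw a uniform injection $\rho:[k]\times\{0,1,2\}\to[K]$. Alice and Bob respectively set
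$$\Gamma_i=\{\rho(s,x_s):s\in[k]\},\qquad D=\{\rho(s,0),\,\rho(s,1+y_s):s\in[k]\}.$$
Then $|\Gamma_i|=k$, $|D|=2k$, and $\Gamma_i\setminus D=\{\rho(s,1):x_s=y_s=1\}$. Bob draws $M-1$ distinct uniform private servers outside $D$ for the other agents, and completes their sets as in Section 3.1.

Suppose the inputs intersect. Then $(\Gamma_i,D)$ is uniform among pairs of these sizes with $|\Gamma_i\setminus D|=1$. Given this pair, Bob's private servers avoid the element $v_i$ of $\Gamma_i\setminus D$ with probability
$$1-\frac{M-1}{K-2k}\ge\frac13 .$$
Conditioned on that event, the system has law exactly $\mathcal D_k$.

**Simulating a slot.** The public coins also supply $\omega$ and one Bernoulli($\mu_0$) variable per agent and slot. That variable decides the outcome if the agent is selected at a server of rate $\mu_0$. We maintain that both parties know the past feedback of agent $i$, and that Bob knows the past feedback of all other agents.

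Alice announces the server $J$ that agent $i$ requests, if any, and whether $J\in\Gamma_i$. Bob announces whether $J\in D$. If $J\in\Gamma_i\setminus D$, they stop and answer "intersecting."

Otherwise, if there is a request, they determine whether it is selected. Given the public information, the bid of agent $i$ is a function of $\Gamma_i$ alone. It therefore belongs to a list of at most $2^K$ real numbers known to both parties. Alice knows the rank of the actual bid in this list. Bob knows all competing bids, so he knows how many listed values would lose at $J$. Agent $i$ is selected exactly when Alice's number exceeds Bob's.

They compare these $(K+1)$-bit integers using Fact 2 with error $1/(2K)$. Both now know the feedback of agent $i$, and Bob can compute everyone else's. Each slot costs $O(\log K)$ bits. After $t$ slots without stopping, they answer "disjoint."

**Correctness.** On disjoint inputs $\Gamma_i\subseteq D$, so the answer is correct even if comparisons err. Whatever the other coins are, all comparisons are correct with probability at least $1/2$. On intersecting inputs, the protocol therefore answers correctly with probability at least $\beta/6$.

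Repeating it $\lceil12/\beta\rceil$ times reduces the error to at most $e^{-2}<1/3$ and costs $O(t\log K/\beta)$ bits. Fact 1 gives $\beta=O(t\log K/k)$. ∎

## 4 Extension to dynamic systems

In the dynamic model of [FLW22, Section 6], agents join with empty queues and leave according to a schedule fixed in advance. Slackness holds in every slot, all arrival and service rates are bounded below, and the objective counts the agents present.

**Corollary 1.** *Let $K$ be sufficiently large, and let $k,T_0$ be as in the proof of Theorem 1. Every decentralized algorithm satisfies the following.*

*(a) Some dynamic system with at most $K$ agents at a time, slackness one, arrival rates $1/2$, and service rates at least $1/8$ has $\liminf_{T\to\infty}\mathrm{Obj}(T)=\Omega(K^2/\log K)$.*

*(b) Suppose the agents stay forever, the service rates are redrawn independently from $\mathcal D_k$ every $\Lambda\le T_0$ slots, and each agent is immediately told its new rates. Then the expected total queue length grows linearly in time.*

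*In both cases a central scheduler keeps all queues empty.*

*Proof.* For (a), take $\mu_0=1/8$ and $N=M$, and replace all agents every $T_0$ slots. New agents have no earlier feedback. Theorem 1 thus supplies a bad system for each block, independently of the systems chosen for other blocks.

For (b), the history before a block is independent of the new rates, so it can be included in $\omega$. Bound (2) applies within each block. Expected arrivals exceed expected successes by at least $M\Lambda/8$ per block. ∎

## 5 A matching upper bound via committees

Let $n$ be the least power of four that is at least $\max(N,K,4)$, and let $\gamma=\varepsilon/8$.

### 5.1 Algorithmic crux: Trading accuracy for speed

Ignoring logarithms and $\delta$, a committee of $p$ agents can hear the rate matrix in $n^2/p$ slots. We show that, in comparable time, it can compute a schedule that falls short by only $O(p)$ jobs per slot. Following this schedule for $O(n^2/p)$ slots loses $O(n^2)$ jobs. That leaves time for a smaller committee to compute a better schedule.

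**Plans.** A *plan* consists of at most $n+1$ matchings $\sigma_s$ and weights $\alpha_s\ge0$ with sum at most one. Each agent knows its own server in each matching, and agents matched in at least one of them know the weights. The plan offers agent $i$ the rate $g_i=\sum_s\alpha_s\mu_{i,\sigma_s(i)}$, where being unmatched gives rate zero.

By [Tij80], every probability vector $(\alpha_s)$ admits a sequence of indices in which, for every $u$, the number of occurrences of $s$ among the first $u$ terms is within one of $\alpha_su$. Agents *follow* a plan by running through a canonical such sequence, idling on the leftover weight and bidding $1$. Over any $u$ consecutive slots, the rates of the servers assigned to agent $i$ then sum to at least
$$g_iu-d,\qquad\text{where } d=2(n+1).\tag{3}$$

The next lemma (proof in Section 5.3) supplies the planning procedure.

**Lemma 2.** *There is an absolute constant $c\ge1$ with the following property. Let $\ell\ge\log n$ be an integer, let $p\le n$ be a power of four, and put $B=\ell^cn^2/\delta$. There is a fully decentralized procedure $\mathrm{Plan}(\ell,p)$ that takes a target $a_i$ from each agent, lasts at most $B/p$ slots, and only uses bids of at least $2$. If $a$ is feasible, then with probability at least $1-2^{-4\ell}$ it makes at most $B$ requests and returns a plan with*
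$$\sum_i(a_i-g_i)^+\le16(p-1)+2^{-\ell}.$$
*This holds even if agents make arbitrary requests with bid $1$ whenever the procedure has no request for them.*

**Algorithm Committee.** Stage $r=0,1,\dots$ consists of slots $H,\dots,2H-1$, where $H=2^r$. Set $\ell=\log(nH)$, $B=\ell^cn^2/\delta$, and $\xi=12\ell/(\gamma H)$.

1. If $H\ge B/n$, let $p\ge1$ be the least power of four with $B/p\le H$. Run $\mathrm{Plan}(\ell,p)$ with
$$a_i=\frac{1+\varepsilon}{1+\gamma}\,(\bar\lambda_i-\xi)^+,$$
where $\bar\lambda_i$ is the agent's empirical arrival rate before the stage. If $H<B/n$, the stage produces the empty plan.
2. Whenever step 1 has no request for an agent, it follows the plan produced in the previous stage. Stage $0$ uses the empty plan.

### 5.2 Main result for Committee and proof

**Theorem 2.** *Let $G=n^2/\delta+n/\varepsilon$. If all agents follow Committee, then for every $T\ge1$,*
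$$\mathrm{Obj}(T)=O\big(G\log^{c+1}G\big).$$

For $N=O(K)$ and fixed $\delta$, this is $\tilde O(K^2+K/\varepsilon)$. It matches Theorem 1 and (1).

The proof uses a lemma that converts lost service into queue length (proof in Section 5.4). Let $\nu_i(t)=\mu_{ij}$ if server $j$ selects agent $i$ in slot $t$, and let $\nu_i(t)=0$ if no server does.

**Lemma 3.** *Suppose requests depend on arrivals only through earlier slots. Suppose random variables $e_i(t)\ge0$ satisfy, for every agent $i$ and interval $I$,*
$$\sum_{t\in I}\big[(1+2\gamma)\lambda_i-(1-\gamma)\nu_i(t)\big]\le d+\sum_{t\in I}e_i(t).\tag{4}$$
*Then, with $\mathcal L_T=\sum_i\sum_{t\le T}e_i(t)$,*
$$\mathrm{Obj}(T)\le\frac{2K}{\gamma}+Kd+\min\Big\{\mathbb E[\mathcal L_T],\ \frac{\mathbb E[\mathcal L_T^2]}{\gamma T}\Big\}.$$

*Proof of Theorem 2.* Consider a stage that runs Plan. Each agent has $H-1\ge H/2$ arrival samples. By Bernstein's inequality, except with probability $2ne^{-6\ell}\le2^{-4\ell}$, all agents satisfy
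$$|\bar\lambda_i-\lambda_i|\le\sqrt{24\lambda_i\ell/H}+8\ell/H\le\gamma\lambda_i+\xi .$$
In that case $a\le(1+\varepsilon)\lambda$, so $a$ is feasible. Moreover,
$$(1-\gamma)a_i\ge(1+8\gamma)(1-3\gamma)\lambda_i-4\xi\ge(1+2\gamma)\lambda_i-4\xi.\tag{5}$$
Say the stage *fails* if the concentration bound or the conclusion of Lemma 2 is violated. This has probability at most $2(nH)^{-4}$. A failure affects later stages only through requests with bid $1$, so it cannot disrupt later runs of Plan.

**Defining the losses.** Let $t$ lie in stage $r$. If stage $r$ or $r-1$ fails, set $e_i(t)=2$. Otherwise, let $g_i$ be the rate offered by the plan being followed, and set
$$e_i(t)=\big((1+2\gamma)\lambda_i-(1-\gamma)g_i\big)^++\mathbf 1\{i\text{ is disturbed in slot }t\}.$$
Here an agent is *disturbed* if a request of Plan replaces or outbids its planned request. In either case, add $d$ to $e_i(t)$ in the first slot of each stage. Splitting $I$ at stage boundaries and applying (3) gives (4).

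**Summing the losses.** Charge to a stage its own disturbances and the first term of $e_i(t)$ over the $2H$ slots of the next stage.

- If the stage does not run Plan, the charge is at most $4nH\le4B$.
- Suppose it runs Plan and does not fail. Each request disturbs at most two agents, and $p-1\le4B/H$. By (5) and Lemma 2, the charge is at most
$$2B+2H\big(4n\xi+16(p-1)+2^{-\ell}\big)=O(B+n\ell/\varepsilon).$$
- A failure adds at most $6nH$. This contribution has $L^2$ norm $O(1/(nH))$.

The added terms $d$ total $O(n^2)$ per stage, and the initial empty plan costs $O(n)$. Summing over the at most $1+\log T$ stages gives
$$\big(\mathbb E[\mathcal L_T^2]\big)^{1/2}=O\big(G\log^{c+1}(nT)\big).$$
Now apply Lemma 3, where $2K/\gamma+Kd=O(G)$. For $T\le G^4$, the first term of the minimum is $O(G\log^{c+1}G)$. For $T>G^4$, we use $1/\gamma=O(G)$ to bound the second term by $O(G\log^{2c+2}T/\sqrt T)=O(G)$. ∎

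### 5.3 Computing a plan (Lemma 2)

We use two published results.

**Fact 3** [SLB11, Proposition 2]. *Let $f$ be convex with $q$-Lipschitz gradient, and let $y^*$ minimize $f$ over a closed convex set $P$. Let $\Pi_P$ denote Euclidean projection. Starting from $y^0=z^0\in P$, iterate*
$$y^s=\Pi_P\Big(z^{s-1}-\tfrac1q\big(\nabla f(z^{s-1})+\eta_s\big)\Big),\qquad z^s=y^s+\tfrac{s-1}{s+2}(y^s-y^{s-1}).$$
*Then, for arbitrary errors $\eta_s$,*
$$f(y^m)-f(y^*)\le\frac{2q}{(m+1)^2}\Big(\|y^0-y^*\|_2+\frac2q\sum_{s\le m}s\|\eta_s\|_2\Big)^2 .$$

**Fact 4** [LPV81]. *For $n$ a power of two, an $n$-regular bipartite multigraph with $n$ vertices per side can be split into $n$ perfect matchings in $\log^{O(1)}n$ steps. The algorithm is deterministic and runs on an exclusive-read, exclusive-write parallel random-access machine with $O(n^2)$ processors and memory words.*

*Proof of Lemma 2.* The procedure works in *rounds* of $\lceil c'\ell/\delta\rceil$ slots and repeats each request throughout a round. We assume that every request of the procedure that has positive rate and is selected throughout a round succeeds at least once in it. There will be at most $\ell^{O(1)}n^2$ rounds. For a large constant $c'$, a union bound over rounds and servers shows that this assumption fails with probability at most $2^{-4\ell}$. Agents stop after $B/p$ slots in any case.

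Put $b=n/p$, $q=\sqrt p$, and $\zeta=2^{-5\ell}$. A *word* has $O(\ell)$ bits, enough to hold a multiple of $\zeta$ of magnitude $n^{O(1)}$. Call $\sum_i(a_i-g_i)^+$ the *shortfall*.

**Step 1: Seating the agents.** Each server $j$ has seats $(j,0),\dots,(j,b)$. Every seat gets one round. All seats $(j,0)$ come first, and the others follow in lexicographic order. In the round of a seat at $j$, every unseated agent with $\mu_{ij}>0$ requests $j$, with a private bid drawn uniformly from $(2,3)$. The agent that succeeds takes the seat.

This takes $O(n^2/p)$ rounds. Every round containing a request seats someone, so each agent is active in at most $n$ rounds.

Call the occupant of $(j,0)$ the *host* of $j$. The seating has three properties.

- The occupied seats at each server form an initial segment.
- The hosts and their servers form a maximal matching in the graph $\{(i,j):\mu_{ij}>0\}$, so they cover all its edges. If there are fewer than $p$ hosts, feasibility gives $\sum_ia_i\le2(p-1)$.
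- Every server adjacent to an unseated agent is full, and fewer than $n/b=p$ servers are full. By feasibility, the targets of unseated agents sum to at most $p-1$.

Unseated agents take no further part and remain unmatched in the plan.

**Step 2: Sending words.** To receive a bit, an agent seated at $j$ requests $j$ for one round with bid $2$. To send a one, the sender requests $j$ with bid $3$. To send a zero, it does nothing. The receiver reads zero exactly when it sees a success, so an empty seat is heard as sending zeros. Requests with bid $1$ do not interfere.

Consider a commonly known list of words to be sent between seats. Its *load* is the maximum, over servers, of the number of words whose sender or receiver sits there. A list of load $\Lambda$ can be greedily split into $2\Lambda$ classes, in each of which no two words involve seats at the same server. The words of a class can be sent simultaneously, so the list takes $O(\Lambda\ell)$ rounds.

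The agents first build a directory. Each seat reports to its host whether it is occupied. The host seats then exchange their counts of occupied seats. Finally, each host sends all $K$ counts to every seat at its server, staying silent when the seat is empty. These lists have load $O(n^2/p)$, and only $O(n^2)$ words cause requests.

Every seated agent now knows which seats are occupied. If there are fewer than $p$ hosts, they return the empty plan, which satisfies the lemma. Otherwise, the first $p$ hosts form the *committee*.

**Step 3: Uploading the instance.** Number the seated agents by seat. Round their service rates up and their targets down to multiples of $\zeta$. This preserves feasibility, and undoing it adds at most $2n\zeta$ to the shortfall. Pad the instance with zeros to size $n\times n$.

Cut the matrix into $q^2=p$ square blocks of side $n/q$, one per committee member. Each agent sends each of its entries to the member that owns it. A server seats at most $b+1$ agents and at most one member, so the load is $O(n^2/p)$.

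If $p=1$, the sole member also collects the targets. The set $\Phi$ is the convex hull of the matchings. By Carathéodory's theorem, some combination of $n+1$ matchings therefore meets all targets. The member rounds its weights down to multiples of $\zeta$, and we go to Step 6. The shortfall is at most $n(n+3)\zeta\le2^{-\ell}$. For Steps 4 and 5, assume $p\ge4$.

**Step 4: Finding a fractional schedule.** For an $n\times n$ matrix $x$, let $\mathcal Ax\in\mathbb R^{3n}$ list its row sums, its column sums, and the numbers $-\sum_j\mu_{ij}x_{ij}$. Let $h=(\mathbf 1,\mathbf 1,-a)$. Feasibility gives $\phi\in\Phi$ with $\mathcal A\phi\le h$.

The owner of block $\beta$ knows the polytope
$$P_\beta=\{\mathcal Ax:\ x\in\Phi\text{ is supported on }\beta\}.$$
It lies in a subspace spanned by $3n/q$ coordinates, and each coordinate belongs to exactly $q$ blocks. On the product of these subspaces, define
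$$f(y)=\tfrac12\Big\|\Big(\sum_\beta y_\beta-h\Big)^+\Big\|_2^2 .$$
The summation map has operator norm $\sqrt q$, so $\nabla f$ is $q$-Lipschitz. Splitting $\phi$ into blocks gives $y^*\in P=\prod_\beta P_\beta$ with $f(y^*)=0$. Its entries have magnitude at most one, so $\|y^*\|_2^2\le\|y^*\|_1\le3n$.

The committee runs $m=n/q$ iterations of Fact 3 from $y^0=0$. Each member stores its own block of the iterates and projects locally.

To compute gradients, assign each of the $3n$ coordinates to a member, called its *keeper*, with $3n/p$ coordinates per member. Agents send their targets to the relevant keepers once. In each iteration, members send their entries of $z^{s-1}$, rounded to multiples of $\zeta$, to the keepers. For each of its coordinates, a keeper adds the $q$ entries, subtracts the entry of $h$, and returns the positive part to the senders. An iteration has load $O(n/q)$, so the total load is $O(n^2/p)$.

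Each of the $3nq$ gradient entries has error at most $q\zeta$. The error term in Fact 3 is thus at most $m(m+1)\zeta\sqrt{3nq}\le1$. It follows that $f(y^m)\le2q(\sqrt{3n}+1)^2/m^2\le10qn/m^2$. By Cauchy–Schwarz,
$$\Big\|\Big(\sum_\beta y^m_\beta-h\Big)^+\Big\|_1\le\sqrt{6n\,f(y^m)}\le\sqrt{60}\,q^{3/2}\le8p.\tag{6}$$

**Step 5: Splitting it into matchings.** Each member chooses a vertex $x_\beta$ of the polytope of nonnegative matrices supported on $\beta$ with $\mathcal Ax_\beta=y^m_\beta$. There are $3n/q$ equations, so $x_\beta$ has at most $3n/q$ nonzero entries. Hence $x=\sum_\beta x_\beta$ has at most $3nq$.

Form a multigraph with $\lfloor nx_{ij}\rfloor$ copies of edge $(i,j)$, each of weight $1/n$. Rounding loses total weight at most $3q$, and (6) shows that there are at most $9n^2$ edges. Delete surplus edges until all degrees are at most $n$. The deleted weight is at most the contribution of the row and column coordinates to (6).

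Pad the graph to be $n$-regular, apply Fact 4, and discard the padding. Give each resulting matching weight $1/n$. Since service rates are at most one, the shortfall on the rounded instance is at most $8p+3q$. Including unseated agents and Step 3, the true shortfall is at most
$$8p+3q+(p-1)+2n\zeta\le16(p-1)+2^{-\ell}.$$

We must implement this computation with lists known in advance. Building, trimming, and padding the multigraph require only sorting and prefix sums. The same is true of arranging the output as an $n\times n$ table indexed by agent and matching. The whole computation therefore has the resource bounds of Fact 4.

Each step of the parallel machine can be simulated by sorting its memory requests together with its memory cells (see [Lei92]). Using Batcher's sorting network [Bat68] yields a fixed circuit with $\log^{O(1)}n$ layers of $O(n^2)$ gates, each with $O(1)$ input and output words. Divide every layer evenly among the members. Passing from one layer to the next is then a known list of load $O(n^2/p)$.

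**Step 6: Downloading the plan.** Each seated agent receives its servers and the weights. This is $O(n)$ words per agent, with load $O(n^2/p)$.

Altogether, Steps 2–6 have total load $\ell^{O(1)}n^2/p$ and make requests for $\ell^{O(1)}n^2$ words. A word costs $O(\ell^2/\delta)$ slots and requests. Adding Step 1 and using $\ell\ge2$, both resource bounds hold for a large absolute constant $c$. ∎

### 5.4 From lost service to queue lengths (Lemma 3)

*Proof of Lemma 3.* Define
$$X_i(t)=A_i(t)-S_i(t)-(1+\gamma)\lambda_i+(1-\gamma)\nu_i(t).$$
Starting from zero, let
$$W_i(t+1)=\big(W_i(t)+X_i(t)\big)^+,\qquad Y_i(t+1)=\big(Y_i(t)+e_i(t)-\gamma\lambda_i\big)^+ .$$
Each of $Q_i(t),W_i(t),Y_i(t)$ is the maximum sum of its increments over a possibly empty interval ending at $t-1$. Hence (4) gives $Q_i(t)\le W_i(t)+d+Y_i(t)$.

Condition on the past and on the selections in slot $t$. Then $X_i(t)$ has mean $-\gamma(\lambda_i+\nu_i(t))$ and second moment at most $2(\lambda_i+\nu_i(t))$. Therefore
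$$\mathbb E\big[W_i(t+1)^2-W_i(t)^2\big]\le2\,\mathbb E\big[(\lambda_i+\nu_i(t))(1-\gamma W_i(t))\big].$$
Sum over $i$ and $t\le T$, and use $\sum_i(\lambda_i+\nu_i(t))\le2K$. This gives $\mathbb E\sum_{i,t}\lambda_iW_i(t)\le2KT/\gamma$.

Finally, let $\mathcal L_{i,T}=\sum_{t\le T}e_i(t)$. For $t\le T$ we have $Y_i(t)\le\mathcal L_{i,T}$. Every step that leaves $Y_i$ positive subtracts the full amount $\gamma\lambda_i$, so
$$\gamma\lambda_i\,\big|\{t\le T:Y_i(t)>0\}\big|\le\mathcal L_{i,T}.$$
Thus $\sum_{t\le T}\lambda_iY_i(t)\le\min\{T\mathcal L_{i,T},\,\mathcal L_{i,T}^2/\gamma\}$. Summing over $i$, taking expectations, and dividing by $T$ completes the proof. ∎

## 6 Extension to arbitrarily many agents

Theorem 2 deteriorates when $N\gg K$. The exponent in Theorem 1 is nevertheless tight there. It suffices to run the auction of [FLW22], which builds on [Ber88], for a whole epoch without waiting for convergence. As in [NL13], we count how often each agent is unassigned.

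**Theorem 3.** *For every $N$, some fully decentralized algorithm satisfies, for all $T\ge1$,*
$$\mathrm{Obj}(T)=O\Big(\frac{K^2\log(2K/\varepsilon)}{\delta\varepsilon^3}\Big).$$

*Proof.* Put $\theta=\varepsilon/12$. An epoch has $R=\lceil3K/\theta^2\rceil$ rounds of $\lceil\ln(KR/\theta)/\delta\rceil$ slots each. Let $L$ be its length, and let $Q_i$ denote queue lengths at its start.

Agent $i$ sets weights $w_{ij}=\mu_{ij}Q_i$ and prices $p_{ij}=0$, and draws $\theta_i$ uniformly from $[\theta/2,\theta]$. In the first round, and after any round without a success, it picks $j$ maximizing $w_{ij}-p_{ij}$. If this value is not positive, it quits for the epoch. Otherwise, it raises $p_{ij}$ by $\theta_iw_{ij}$ and bids $p_{ij}$ at $j$ throughout the round. After a round with a success, it repeats its request.

With probability at least $1-\theta$, every selected agent succeeds in every round of the epoch. Assume this event. The winning bid $P_j$ at server $j$, taken to be zero if there is none, then never decreases. Hence $P_j\ge p_{ij}$ for all $i$.

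Fix a round, and let $W$ be the total weight of the selected pairs. With $\pi_i=\max_j(w_{ij}-p_{ij})^+$, we have $w_{ij}\le\pi_i+P_j$ for all $i,j$. An agent that has quit has $\pi_i=0$. An agent selected at $j$ has $\pi_i+P_j\le(1+\theta)w_{ij}$, because $j$ was its best choice before its last raise. For a maximum-weight matching $\sigma^*$, it follows that
$$\sum_{i\text{ not outbid in this round}}w_{i,\sigma^*(i)}\le(1+\theta)W .$$

Each round in which an agent is outbid uses a different pair of server and price. This happens in at most $K\lceil2/\theta\rceil\le\theta R$ rounds. The weight of $\sigma^*$ is at least $(1+\varepsilon)\sum_i\lambda_iQ_i$, and $W\ge0$ even when the assumed event fails. The expected average of $W$ over the epoch is therefore at least
$$\frac{(1-\theta)^2}{1+\theta}(1+\varepsilon)\sum_i\lambda_iQ_i\ge\Big(1+\frac\varepsilon2\Big)\sum_i\lambda_iQ_i .$$

Let $\bar A_i$ and $\bar S_i$ count arrivals and successes in the epoch. The final queue length is at most $(Q_i-\bar S_i)^++\bar A_i$, and $\mathbb E\sum_i(\bar A_i^2+\bar S_i^2)\le2KL^2$. The drift of $\sum_iQ_i^2$ over the epoch is thus at most $2KL^2-\varepsilon L\sum_i\lambda_iQ_i$.

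Telescoping bounds the average of $\mathbb E\sum_i\lambda_iQ_i$ over epoch starts by $2KL/\varepsilon$. Within an epoch this sum grows by at most $KL$. Hence $\mathrm{Obj}(T)=O(KL/\varepsilon)$, which is the stated bound. ∎

## 7 Conclusions

We separated decentralized from centralized scheduling in asymmetric bipartite queueing systems. With known own service rates, fixed $\delta\le1/2$, and $K\le N=O(K)$, the optimal guarantee over all horizons is $\tilde\Theta(K^2+K/\varepsilon)$. Our results leave three questions.

- Does the additive bound hold with only polylogarithmic dependence on $N$? For large $N$, Theorem 3 matches the lower bound in $K$ but not in $\varepsilon$.
- Can a simple algorithm attain it? Unlike the auction of [FLW22], Committee uses the common numbering of servers and solves convex programs locally.
- What is the optimal joint dependence on $K$ and $\varepsilon$ when service rates must be learned? Our lower bound applies there, while our upper bounds do not.
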